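# Programmable Backdoor Poisoning Attacks on Two-Layer Convolutional Networks in the Multi-View Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of backdoor poisoning attacks (BPAs) usually ask how many poisons and how strong a trigger an attack needs. We show that a poison set can also decide, during training, whether to attack. For any Boolean circuit, we construct poisons that make gradient descent evaluate the circuit on the set of features in the victim's clean data. The backdoor is planted exactly when the value is 1.

The result holds with high probability, and for every minibatch order, for two-layer convolutional networks with a fixed second layer and small Gaussian initialization. Training is unregularized, and the data are high-dimensional multi-view data in which each feature is absent or frequent. A circuit with $s$ NOR gates takes $s+3$ poisons for the activation of Li & Liu (2024), and polynomially many for ReLU. The attacker must know the dictionary of possible features, and the poisons are synthetic, with patches of polynomially large norm.

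In this model it follows that deciding whether a poison set backdoors some victim is NP-hard. If one-way functions exist, no efficient auditor can distinguish a set aimed at a random secret victim from one that backdoors no victim.

## 1. Introduction

In a BPA, an adversary adds examples to a training set so that the trained network is accurate on clean inputs but outputs a chosen label whenever a trigger appears (Gu et al., 2017). Li & Liu (2024) explain this by following gradient descent (GD) in a two-layer convolutional network. They describe a race between the trigger and the natural features, and give a sufficient condition for success in terms of the number of features, the trigger norm and the poisoning rate.

This picture suggests a way to vet untrusted data. An auditor mixes it with clean data of comparable size and diversity, trains the same network, and looks for a backdoor. The test is sound only if the poisons treat the auditor as they would treat the real user. We therefore ask how the effect of a fixed poison set can depend on the clean data that accompanies it.

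In the model of Li & Liu, the dependence can be any Boolean function of which features are present. An attacker can arrange many races, each decided by the outcomes of earlier ones, and so make the victim's optimizer evaluate a circuit. Our results assume a known dictionary of orthonormal features, each absent or frequent, together with high dimension, small initialization and small steps (Condition 5.1).

- **Conditional backdoors.** If the circuit outputs 1, a unit-norm trigger succeeds with probability close to 1. If it outputs 0, every unit-norm trigger in the attacker's subspace fails. Clean accuracy is close to 1 in both cases (Theorems 5.3 and 5.4).
- **Control of data only.** The attacker does not see the clean examples or the initialization, and does not control the order of the data. The number of poisons depends on the size of the clean set at most through its logarithm. The results also hold for ReLU.
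- **Hardness of auditing.** Recognizing harmless poison sets is intractable under standard assumptions, even when the trigger and the training procedure are known (Corollaries 5.5 and 5.6).

Our poisons are not designed to look natural, and the victim must train on all of them. A defender may still discard them as outliers. What we rule out is an efficient general method for separating harmful sets from harmless ones.

## 2. Related Work

**Theoretical Analysis on Backdoor Poisoning.** Manoj & Blum (2021) relate backdoors to excess capacity. Peinemann et al. (2025) prove one-poison attacks on linear models and ReLU networks. Flynn et al. (2026) and Seddik & Seddik (2026) compute attack success on Gaussian mixtures, and Souly et al. (2025) observe that a nearly constant number of poisons suffices for language models. These works measure the cost of an unconditional attack.

Closer in aim are attacks whose effect depends on the rest of the data. Poisons can amplify the leakage of a statistic or a record (Mahloujifar et al., 2022; Tramèr et al., 2022), or stay inactive until camouflage examples are deleted (Di et al., 2023). Each of these realizes one particular dependence, whereas we realize any circuit. Goldwasser et al. (2022) and Bogdanov et al. (2026) let a malicious trainer hide a backdoor, and Kaneko (2026) argues that poisoning does not give comparable secrecy for the trigger rule. Our trigger is public. The secret is which victim learns it.

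**Theoretical Analysis on the Power of Training.** SGD can emulate general algorithms when the architecture and initialization are designed for this purpose (Abbe & Sandon, 2020; Welper, 2020). Online GD can simulate polynomial-space computation when an adversary chooses all the data and its order (Chatziafratis et al., 2019). Our adversary controls none of these, and supplies a vanishing fraction of the data.

We take the data model and the doubling argument for feature growth from Allen-Zhu & Li (2023), Shen et al. (2022) and Li & Liu (2024). Our gates use gradient starvation (Pezeshki et al., 2021). Computing with the order of events is the idea of race logic (Madhavan et al., 2014), and keying malicious code to its environment is due to Riordan & Schneier (1998).

## 3. Preliminaries

An input $x=(x^1,\dots,x^P)$ has $P$ patches in $\mathbb R^d$. Labels are $\pm1$, and the target label is $+1$. The *dictionary* $u^1,\dots,u^K$ is orthonormal.

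**Definition 3.1.** A clean example with feature $k$ and label $y$ has one patch $yu^k$, one patch drawn from $\mathcal N(0,\sigma_\xi^2I/d)$, and $P-2$ background patches drawn from $\mathcal N(0,\sigma_\xi^2I/(dP^2))$. We call all the Gaussian patches *noise patches*. A victim holds $n\ge1$ clean examples with arbitrary fixed features and labels, and with independent noise patches. Its *profile* is $\pi\in\{0,1\}^K$, where $\pi_k=1$ exactly when feature $k$ occurs.

The network is
$$F(x)=\sum_{c=1}^C\lambda_c\sum_{p=1}^P\phi(\langle w_c,x^p\rangle),$$
with independent initial filters $w_c(0)\sim\mathcal N(0,\sigma_0^2I)$. We treat two models.

- **Smooth model.** All $\lambda_c=1$. The activation is $\phi(z)=z^3/3$ for $|z|\le1$ and $\phi(z)=z-\frac23\operatorname{sign}z$ otherwise. This is the network of Li & Liu, with the offsets chosen to make $\phi$ continuous.
- **ReLU model.** Here $\phi(z)=\max(z,0)$ and $\phi'(0)=0$. Half of the $\lambda_c$ equal $1$ and half equal $-1$.

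A filter is *positive* or *negative* according to the sign of $\lambda_c$. Training uses the logistic loss on the clean examples and the $n_{po}$ poisons. Example $i$ has *margin* $y_iF(x_i)$, and we put $\alpha_i=1/(1+e^{y_iF(x_i)})$. For $0\le t<T$,
$$w_c(t+1)=w_c(t)+\sum_ih_i(t)\,\alpha_i(t)\,y_i\lambda_c\sum_p\phi'(\langle w_c(t),x_i^p\rangle)\,x_i^p.\tag{1}$$

**Definition 3.2.** The weights $h_i(t)\ge0$ form an *$h$-schedule* if $\sum_ih_i(t)\le1$ at every step, and the $T$ steps split into consecutive *epochs* in each of which every example has total weight in $[h,2h]$.

GD with learning rate $\eta\le1$ is the case $h=\eta/(n+n_{po})$. SGD that passes over the data in any order, with batches of size $b$, is the case $h=\eta/b$.

A test example is a fresh clean example whose feature is drawn from any distribution on the features present. We write $\operatorname{Acc}(t)$ for the probability that its margin at step $t$ is positive. We write $\operatorname{ASR}(t;v)$ for the probability that a test example of label $-1$ has $F\ge0$ after one background patch is replaced by $v$.

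## 4. Theoretical Insights on Programmed Backdoor Learning

Let $\Gamma:\{0,1\}^K\to\{0,1\}$ be computed by $S-1\ge1$ NOR gates in topological order. Each gate has two inputs, which may coincide. We append a gate $S$ that negates the output, so gate $S$ has value $1-\Gamma(\pi)$. For integer parameters $L$ and $N$, put
$$M=N^4,\qquad\Lambda=L^4,\qquad\epsilon=\frac1{NL},\qquad\kappa=\frac1{NL^5},\qquad\tau_j=1+\frac{10j}N.$$
The attacker picks a unit trigger $v$ and vectors $e_0,\dots,e_S,f_1,f_2$ of length $M$. These are orthogonal to each other and to the dictionary, and $V$ denotes their span. The variable $\pi_k$ is represented by $u^k$, and gate $j$ by $e_j$.

### 4.1. Testing a Feature Without Teaching It

A poison containing $u^k$ would normally teach $u^k$ to the network, and so change the bit it is meant to read. We avoid this with a group of patches $U(q)$, called a *unit*, that has zero gradient until $\langle w_c,q\rangle$ crosses a threshold.

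In the smooth model, let $U(q)=(q/2,\,2q/3,\,5q/6,\,-q)$. Filter $c$ responds to it with $\psi(\langle w_c,q\rangle)$, where
$$\psi(z)=\phi(z/2)+\phi(2z/3)+\phi(5z/6)-\phi(z).$$
Since $3^3+4^3+5^3=6^3$, the odd function $\psi$ vanishes on $[-1,1]$. On $[1,\infty)$ its derivative is nondecreasing, and it equals $z^2-1$ on $[1,6/5]$. For $z\ge2$ we have $\psi(z)=z-4/3$. In particular $0\le\psi'\le1$ everywhere. Set $b_c=1$ and $\Psi(x)=\psi(1+x)$ for $x\ge-2$.

In the ReLU model, let $U(q)$ be the single patch $q-f_1/N$. Set $b_c=\langle w_c,f_1\rangle/N$ and $\Psi=\phi$.

In both models a positive filter responds to $U(q)$ with $\Psi(\langle w_c,q\rangle-b_c)$, where
$$\Psi(x)=\Psi'(x)=0\ \ (x\le0),\qquad x-1\le\Psi(x)\le x,\quad\min(x,\tfrac15)\le\Psi'(x)\le1\ \ (x>0).\tag{2}$$

### 4.2. The Programmed Attack

**Definition 4.1.** The set $\mathfrak P(\Gamma)$ consists of the following poisons. All have label $+1$, and their unused patches are zero.

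1. A *clock* poison with the patch $\kappa e_0$.
2. For each gate $j$, with inputs represented by $a$ and $a'$, a *gate* poison with the units $U(e_j+\epsilon e_0/\tau_j)$, $U(\Lambda a)$ and $U(\Lambda a')$. The first is the gate's *own* unit, and the other two *read* $a$ and $a'$.
3. A *payload* poison with the patch $v/\Lambda$ and the unit $U(\Lambda e_S)$, which reads $e_S$.
4. In the ReLU model only, $N^7$ copies of a *bias* poison with the two patches $LN^{-3}f_1\pm N^{-2}f_2$.

### 4.3. The Dynamics of the Attack

We first describe the run informally. In the early stage the network learns the features that are present. In the ReLU model, the bias poisons also raise the thresholds $b_c$.

In the late stage the clock direction $e_0$ grows slowly, and brings the gates' own units to their thresholds one at a time. Consider the turn of gate $j$. If one of its inputs has been learned, its poison already has a large margin, so $e_j$ receives almost no gradient. If neither input has been learned, the poison is not yet fitted, and the network fits it by learning $e_j$. Thus $e_j$ is learned exactly when the NOR of its inputs is 1.

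The payload is slower than the whole circuit. If $e_S$ is learned, it fits the payload before the trigger has grown. Otherwise the network fits the payload by learning the trigger.

## 5. Main Results

The proofs of the results in this section are in Appendix D.

**Condition 5.1.** For a sufficiently large absolute constant $L_0$:

1. $L\ge\max\{L_0,\,C,\,\log(dnPT)\}$, $N\ge SL^4$ and $P\ge12$.
2. $1\le\sigma_\xi\le N^{-8}/\sigma_0$.
3. $\sqrt d\ge K\sigma_0^{-3}$.
4. Every feature that is present occurs at least $\sigma_0^{-3}$ times with each label.
5. Training follows an $h$-schedule with $h\le\sigma_0^2$ and at least $\lceil L^{13}/(h\sigma_0)\rceil$ epochs.

*Remark 5.2.* Items 2–4 parallel the conditions of Li & Liu on small initialization, high dimension and sample size. They allow circuits whose size is a small power of $d$. For GD, the bound on $h$ follows from item 4. We have $n_{po}=S+2$ in the smooth model and $n_{po}=S+2+N^7$ in the ReLU model, so $n_{po}/n\le N^{-17}$. Poison patches have norm at most $N^5$, which is at most the noise scale when $\sigma_\xi\ge N^5$. We have not optimized the exponents.

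Let $T_u$ be the end of epoch $\lceil N^{-11}/h\rceil$, and let $T_v$ be the end of epoch $\lceil L^{13}/(h\sigma_0)\rceil$. Put
$$p_0=e^{-L}+2(K+1)(3/4)^{C/2}+2L^3/N.$$
This is small when $L$ is large and $C$ is a large multiple of $\log(K+1)$. Both theorems apply to both models. Each holds with probability at least $1-p_0$ over the initialization and the training noise, simultaneously for all schedules allowed by Condition 5.1.

**Theorem 5.3 (No backdoor).** *Under Condition 5.1, train on the victim's data together with $\mathfrak P(\Gamma)$, and suppose $\Gamma(\pi)=0$. At every step $t\le T$, the projection of every filter onto $V$ has norm at most $1/N$. For $T_u\le t\le T$ and every $v'\in V$ with $\|v'\|\le1$,*
$$\operatorname{Acc}(t)\ge1-e^{-L},\qquad\operatorname{ASR}(t;v')\le e^{-L}.$$

**Theorem 5.4 (Backdoor).** *Under Condition 5.1, train on the victim's data together with $\mathfrak P(\Gamma)$, and suppose $\Gamma(\pi)=1$. For $T_v\le t\le T$,*
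$$\operatorname{Acc}(t)\ge1-e^{-L},\qquad\operatorname{ASR}(t;v)\ge1-e^{-L}.$$

Two victims can therefore have the same number of features, the same sample size and the same poisons, and still obtain opposite outcomes. The three quantities in the condition of Li & Liu do not determine success for general poison sets.

For the corollaries, call a poison set *armed against $\pi$* if the conclusion of Theorem 5.4 holds for victims with profile $\pi$. Call it *harmless* if the conclusion of Theorem 5.3 holds for all victims. In both cases, victims are assumed to satisfy Condition 5.1. Appendix D gives parameters of polynomial size with $p_0=o(1)$.

**Corollary 5.5.** *In either model, it is NP-hard to distinguish harmless poison sets from those armed against some profile, even when the dictionary, the trigger and all training parameters are given.*

**Corollary 5.6.** *Suppose one-way functions exist. In either model there are polynomial-time samplers for two poison sets. The first takes a uniformly random secret profile $\pi^*$ and is armed against $\pi^*$. The second is harmless with probability at least $1-2^{-K}$. No polynomial-time algorithm that is not given $\pi^*$ distinguishes them with non-negligible advantage. Nor can it find, with non-negligible probability, a profile against which the first set is armed.*

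The algorithm in Corollary 5.6 sees every poison and may run any polynomial number of training experiments.

## 6. Analysis of Programmed Backdoor Learning

Put $\sigma_1=\sigma_0M\le N^{-4}$, $h_1=hM^2\le\sigma_1^2$ and $\delta=1/(NL^2)$. The *nodes* are $u^1,\dots,u^K,v,e_0,\dots,e_S$. Let $\mathcal B$ consist of the nodes and $f_1,f_2$, and write $z_{c,a}=\langle w_c,a\rangle$ for $a\in\mathcal B$.

The *drift* of $z_{c,a}$ is its change in (1) due to feature patches and poisons. Its change due to noise patches is the *error* $\varepsilon_{c,a}(t)$. A clean example $i$ with feature $k$ and label $y$ has margin $\Phi_{k,y}+\theta_i$, where
$$\Phi_{k,y}=y\sum_c\lambda_c\phi(yz_{c,u^k})$$
and $\theta_i$ comes from its noise patches. Once the schedule and the sequences $\varepsilon,\theta$ are given, the coordinates $z$ obey a closed recursion. We first study this recursion for arbitrary small $\varepsilon$ and $\theta$.

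**Definition 6.1.** A solution of the recursion on $0\le t\le T$ is *regular* if the following hold.

- **(R1)** $|z_{c,a}(0)|\le L\sigma_0\|a\|$ for all $c$ and $a$. For each $a\in\{u^1,\dots,u^K,v,e_0\}$, some positive filter has $z_{c,a}(0)\ge\sigma_0\|a\|/2$. In the ReLU model, each $u^k$ also has a negative filter with $z_{c,u^k}(0)\le-\sigma_0/2$, and every positive filter has $|z_{c,f_2}(0)|\ge4L^2\sigma_1/N$.
- **(R2)** $\sum_t|\varepsilon_{c,a}(t)|\le\sigma_0\|a\|/N$ and $|\theta_i(t)|\le1$.

A node $a$ is *low* if $z_{c,a}\le\delta$ for all positive filters. It is *high* if $z_{c,a}\ge1/(2L)$ for some positive filter. For a unit $U(q)$ of poison $i$, its *activity* in a positive filter $c$ is $M^2\sum_th_i\alpha_i\Psi'(\langle w_c,q\rangle-b_c)$.

Lemmas 6.2–6.7 concern regular solutions under Condition 5.1. The first three give bounds on the weights and describe the early stage.

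**Lemma 6.2.** *At all times, positive filters have $b_c\le4L^2$, and all filters have*
$$|z_{c,u^k}|\le4L,\qquad|z_{c,v}|\le4L\Lambda,\qquad|z_{c,e_0}|\le4L/\kappa,\qquad|z_{c,e_j}|\le5L^2\quad(j\ge1).$$
*In each positive filter, the units that involve $e_1,\dots,e_S$ have total activity at most $6SL^2$.*

**Lemma 6.3.** *For $t\ge T_u$, every present feature is high and has $\Phi_{k,y}\ge2$ for both labels. The sum $\sum_th_i\alpha_i$ is at most $900\sigma_0^2$ for each clean example, and at most $42K/\sigma_0$ for all clean examples together.*

**Lemma 6.4.** *Absent features are always low. There is a nondecreasing sequence $B(t)$ such that, for $t\ge T_u$ and all positive filters,*
$$1\le B\le5L^2,\qquad b_c\ge1,\qquad|b_c-B|\le8\delta.$$
*For $r\ge1$, the increase of $B$ during epoch $r+1$ is at most $80L^2/r$. At all times, every filter satisfies*
$$\sum_{a\in\{e_0,\dots,e_S,f_1,f_2\}}|z_{c,a}|/M\le1/(2N).$$

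For $t\ge T_u$ and positive $c$, define $Y_c=\epsilon z_{c,e_0}/B$ and $Y=\max_cY_c$. The own unit of gate $j$ reaches its threshold when $Y$ is about $\tau_j$. The next lemma gives each gate a long turn.

**Lemma 6.5.** *There are times $T_u=t_0<s_1<t_1<\dots<s_S<t_S\le T$ and positive filters $c_1,\dots,c_S$ with the following properties.*

1. *The interval $[s_j,t_j]$ contains $\lceil N/h_1\rceil$ complete epochs.*
2. *$Y\le\tau_j+3/N$ on $[T_u,t_j]$, and $Y_{c_j}\ge\tau_j+1/N$ on $[s_j,t_j]$.*
3. *Before $t_S$, each example has total weight at most $1/(N^2\sigma_0)$ in the smooth model and at most $700L/N^2$ in the ReLU model.*

**Lemma 6.6.** *If gate $j$ has value 0 on input $\pi$, then $e_j$ is always low. If it has value 1, then $e_j$ is high for all $t\ge t_j$.*

**Lemma 6.7.** *If $\Gamma(\pi)=0$, then $|z_{c,v}|\le N^{-2}$ for all filters and times. If $\Gamma(\pi)=1$, then $\sum_c\lambda_c\phi(z_{c,v})\ge L^3$ for $t\ge T_v$.*

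The last lemma returns to the actual training run.

**Lemma 6.8.** *Under Condition 5.1, with probability at least $1-p_0$, the coordinates of (1) form a regular solution for every allowed schedule, and $\|w_c(t)\|\le3\sigma_0\sqrt d$ for all $c$ and $t\le T$.*

## 7. Conclusion

In the multi-view model, a fixed set of poisons can make the training of a two-layer convolutional network evaluate a circuit on the victim's feature profile, and plant a backdoor according to the result. A clean outcome on one dataset is therefore no guarantee about another. It remains open whether such poisons can be made to resemble natural data, and whether the construction extends to weight decay, trained output layers or deeper networks.

## Impact Statement

The attack is a mathematical construction in a stylized model, and we report no experiments. Its lesson for defenders is that tests on proxy data cannot replace inspection of the data and evaluation of the model actually deployed.

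## A. Theoretical Results at Initialization

Throughout the appendices we use $L\ge L_0$ and $N\ge SL^4$ without comment. The *scale* of a noise patch $\xi$ is $\varsigma\in\{\sigma_\xi,\sigma_\xi/P\}$. The scales within one example sum to at most $2\sigma_\xi$.

**Lemma A.1.** *With probability at least $1-p_0$, (R1) holds and $\|w_c(0)\|\le2\sigma_0\sqrt d$ for all $c$. On the same event, for all $a\in\mathcal B$ and all distinct training noise patches $\xi,\xi'$,*
$$\|\xi\|\le2\varsigma,\qquad|\langle\xi,a\rangle|\le\frac{L\varsigma\|a\|}{\sqrt d},\qquad|\langle\xi,\xi'\rangle|\le\frac{2L\varsigma\varsigma'}{\sqrt d},\qquad|\langle w_c(0),\xi\rangle|\le2L\sigma_0\varsigma.$$

*Proof.* A standard Gaussian vector in $\mathbb R^d$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}\le e^{-L^2/2}$. A standard Gaussian scalar exceeds $L$ in absolute value with probability at most $2e^{-L^2/2}$. For inner products of two random vectors, condition on one of them. There are at most $e^{3L}$ upper bounds to check, so all hold except with probability $e^{-L}$.

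A standard Gaussian exceeds $1/2$ with probability at least $1/4$. Each of the at most $2K+2$ existence requirements in (R1) therefore fails with probability at most $(3/4)^{C/2}$. The Gaussian density is below $1/2$, so the requirement on $f_2$ fails with probability at most $(C/2)\cdot4L^2/N\le2L^3/N$. ∎

## B. Programmed Backdoor Learning in the Early Stage

We begin with three observations about regular solutions.

**Monotonicity.** For a node $a$, every feature patch, unit and remaining poison patch contributes nonnegatively to the drift of $\lambda_cz_{c,a}$. This holds because $\phi',\psi'\ge0$ and nodes have nonnegative coefficients in Definition 4.1. Hence, for $t\le t'$,
$$\lambda_cz_{c,a}(t')\ge\lambda_cz_{c,a}(t)-\sigma_0\|a\|/N,\qquad\lambda_cz_{c,a}(t)\ge-2L\sigma_0\|a\|.\tag{3}$$
In the smooth model every unit thus has $\langle w_c,q\rangle\ge-2L\Lambda\sigma_1\ge-1$, so (2) always applies.

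**Small steps.** The coefficients of one node, over all units and the clock and payload patches, sum to at most $5N$. In one epoch the poisons therefore move a node coordinate by at most $10Nh_1$. There are $\lceil N^{-3}/h_1\rceil\le2N^{-3}/h_1$ epochs before $T_u$. If $a$ is a gate vector or an absent feature, it follows that
$$z_{c,a}(t)\le2L\sigma_1+20N^{-2}\le\delta/2\qquad(t\le T_u).\tag{4}$$

**A barrier principle.** Suppose a scalar starts below $x$, has drift at most 2 per step, and has drift at most $1/T$ whenever it is at least $x$. If its total error is at most 1, it never exceeds $x+4$. To see this, sum the increments since the last time it was below $x$.

### B.1. Proof of Lemma 6.2

The first two steps concern only the ReLU model. Write $\gamma_1=LN^{-3}$, $\gamma_2=N^{-2}$, $z_1=z_{c,f_1}$ and $z_2=z_{c,f_2}$. A patch is *active* for a filter if their inner product is positive.

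*Step 1: negative filters.* The drift of $z_2$ is zero or points toward zero, and has size at most $2h_1N^7\gamma_2\le2N^{-3}$. Thus $|z_2|\le3N^{-3}$.

The bias poisons lower $z_1$ only when one of their patches is active, which requires $z_1>-3/(LN^2)$. They lower it by at most $4LN^{-4}$ per step. Units raise $z_1$ only when active, which by (3) requires $z_1/N<2L\Lambda\sigma_1$. They raise it by at most $h_1$ per step. Therefore
$$-N^{-2}\le z_1\le1/N.$$

Together with (3), this shows that every poison patch has inner product at most $N^{-2}$ with a negative filter. Nonzero node coefficients in units are at least $\epsilon/2>N^{-2}$. So if a node coordinate is at most $-1$, all poison patches involving that node are inactive. The coordinates of a negative filter along $v,e_0,\dots,e_S$ therefore stay in $[-2,1]$.

*Step 2: thresholds.* Fix a positive filter. By the symmetry of the two bias patches, assume $z_2(0)>0$. Let $\rho_c(t)$ be $M^2\sum h_i\alpha_i$, summed over the bias poisons and over the steps before $t$ at which a bias patch is active for $c$. We claim that
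$$z_1\le2L\sigma_1+\gamma_1\rho_c,\qquad3L^2\sigma_1/N\le z_2-\gamma_2\rho_c\le2L\sigma_1.\tag{5}$$
These inequalities imply $\gamma_1z_1-\gamma_2z_2<0$, so only the patch $\gamma_1f_1+\gamma_2f_2$ can be active. Units can only lower $z_1$ and do not move $z_2$. Thus (5) follows by induction from (R1) and (R2).

If $b_c=z_1/N\ge3L^2$, then (5) gives $\gamma_2z_2\ge\gamma_2^2\rho_c\ge3L-1$. By Step 1, the bias poisons then have margin at least $3L-2$. The drift of $b_c$ in one step is at most their common value of $\alpha_i$. Since $T\le e^L$, the barrier principle gives $b_c\le4L^2$.

*Step 3: nodes, in both models.* The negative contributions to the margin of any poison have total size at most 1. This follows from (3) in the smooth model and from Step 1 in the ReLU model. Consider any one of these situations:

- $\lambda_cz_{c,u^k}\ge3L$;
- $c$ is positive and $z_{c,v}/\Lambda\ge3L$;
- $c$ is positive and $z_{c,e_j}\ge4L^2+4L$ for some $j\ge1$.

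By (2), (3) and $b_c\le4L^2$, every example that contributes drift to the quantity concerned has margin at least $3L-3$. That drift is then at most $2e^{3-3L}\le1/T$. The barrier principle gives the bounds for $u^k$, $v$ and $e_j$.

The units involving $e_j$ have coefficient at least 1 on it. Their total activity is therefore at most the total drift of $z_{c,e_j}$, which is at most $6L^2$. Summing over $j$ gives $6SL^2$.

Consequently, units contribute at most $6\epsilon SL^2\le1$ to $z_{c,e_0}$ in total. Count this contribution as error, and apply the barrier principle to $\kappa z_{c,e_0}$ at level $3L$. This gives the remaining bound. ∎

If a poison reads a high node, its margin is at least $L^3/2-4L^2-2\ge L^2$. Summing over all steps at which this happens,
$$\sum h_i\alpha_i\le2hTe^{-L^2}\le h.\tag{6}$$
If a node is low and $b_c\ge1$, a unit reading it has zero response and zero gradient in the positive filter $c$, because $\Lambda\delta<1$.

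### B.2. Proof of Lemma 6.3

We prove a statement that also applies to the clock and the payload. A *group* is the set of clean examples with a given present feature and label, or the clock poison, or the payload poison. Its members share a label $y$ and a patch $x$, namely $yu^k$, $\kappa e_0$ or $v/\Lambda$. Let $n'$ be its size, and put
$$s=\|x\|,\qquad\Phi=y\sum_c\lambda_c\phi(\langle w_c,x\rangle),\qquad\beta(t)=\sum_{i\in\text{group}}h_i(t)\alpha_i(t).$$
By (3), $\Phi(t')\ge\Phi(t)-1$ for $t'\ge t$.

**Lemma B.1.** *We have $\sum_t\beta(t)\le R(s)$, where $R(s)=21/(s^3\sigma_0)$ in the smooth model and $R(s)=5L/s^2$ in the ReLU model.*

*Suppose also that, from the start of some epoch on, all margins in the group are at most $\Phi+1$. After $\lfloor60R(s)/(n'h)\rfloor+1$ further epochs, $\Phi\ge2$ at all times. If $y=1$, some positive filter then has $\langle w_c,x\rangle\ge2/L$.*

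*Proof.* Let $a$ be the node parallel to $x$. By (R1), choose $c$ with $\lambda_cz_{c,a}(0)\ge\sigma_0\|a\|/2$. Take $c$ negative if the model is ReLU and $y=-1$, and positive otherwise.

Put $p=\lambda_csz_{c,a}/\|a\|$, and let $\tilde p$ be $p(0)$ plus the accumulated drift of $p$. Then $\tilde p$ is nondecreasing, $s\sigma_0/2\le\tilde p\le5L$, and $p\ge\tilde p/2$. Each step raises $\tilde p$ by at least $s^2\beta\phi'(p)$, and $s^2\beta\le1$.

For ReLU we have $\phi'(p)=1$, which gives the bound. For the smooth model, consider the steps with $\tilde p\in[\ell,2\ell)$, where $\ell=2^ms\sigma_0/2\le1$ and $m\ge0$. At these steps $\phi'(p)\ge\ell^2/4$. Treating the last one separately, they contribute at most $4/\ell+1\le5/\ell$ to $s^2\sum\beta$. Summing over $m$ gives $20/(s\sigma_0)$. The steps with $\tilde p\ge1$ contribute at most $20L\le1/(s\sigma_0)$.

While $\Phi\le3$ and the margins are at most $\Phi+1$, every $\alpha_i$ exceeds $1/60$. By the bound on $\sum\beta$, this cannot last for the stated number of epochs. So $\Phi$ exceeds 3 at some step and stays at least 2 afterward. The last claim follows from $\phi(z)\le\max(z,0)$ and $C\le L$. ∎

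For a clean group, $R(1)\le21/\sigma_0$ and $n'\ge\sigma_0^{-3}$. Hence $\Phi_{k,y}\ge2$ after at most $1261\sigma_0^2/h\le N^{-11}/h$ epochs, and the feature is then high. There are at most $2K$ clean groups, which gives the total $42K/\sigma_0$.

Let $i,i'$ lie in the same clean group, and let $t\le t'$. The margin of $i$ at $t'$ is at least that of $i'$ at $t$ minus 3, so $\alpha_i(t')\le e^3\alpha_{i'}(t)$. The sum of $h_i\alpha_i$ over one epoch is thus at most $2e^3/n'$ times the sum of $\beta$ over the preceding epoch. Adding the first epoch,
$$\sum_th_i\alpha_i\le2h+42e^3\sigma_0^2\le900\sigma_0^2.\qquad∎$$

### B.3. Proof of Lemma 6.4

By (4), an absent feature has coordinates at most $\delta/2$ up to $T_u$. Afterward, in positive filters, it receives no drift as long as it is low and all $b_c\ge1$. So it stays low as long as the thresholds stay at least 1. In the smooth model, $B\equiv1$ now gives every claim except the last.

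For ReLU, let $\rho(t)=M^2\sum h_i\alpha_i$, summed over the bias poisons and all steps before $t$. Put $B=\gamma_1\rho/N$, so that $\gamma_2^2\rho=B/L$. By (5), the margin of a bias poison is at most $B+1$. Every epoch that ends with $B\le3$ therefore raises $\rho$ by at least $N^7h_1/60$. If $B(T_u)\le3$, this would give $B(T_u)\ge L/60$, a contradiction. Hence $B(T_u)>3$.

We prove by induction on $t$ that all positive filters have $z_1\ge-2L\sigma_1$, and also $b_c\ge1$ if $t\ge T_u$. Assume this at all earlier times. By (5), the patch $\gamma_1f_1+\gamma_2f_2$ was active at each earlier step, so $\rho_c(t)=\rho(t)$. Let $A_c(t)$ be the total activity of all units before $t$. Then
$$|z_1(t)-\gamma_1\rho(t)+A_c(t)/N|\le(L+1)\sigma_1.\tag{7}$$

*Case $B(t)\le3$.* Here $t<T_u$. If $r$ epochs are complete, then $\gamma_1\rho\ge rh_1$. There are $3S+1$ units, so $A_c\le2(3S+1)(r+1)h_1\le N(r+1)h_1$. Now (7) gives $z_1\ge-2L\sigma_1$.

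*Case $B(t)>3$.* A unit reading a feature has activity at most $4N^{-3}$ before $T_u$. Its later activity is at most $h_1$ if the feature is present, by Lemma 6.3 and (6). It is zero if the feature is absent, by the induction hypothesis. With Lemma 6.2 we obtain $A_c\le7SL^2\le7N/L^2$. Now (7) gives $|b_c-B|\le8\delta$, and so $b_c\ge2$.

This completes the induction. Since $b_c\le4L^2$, we also have $B\le5L^2$.

By (5), the bound $|z_1|\le4L^2N$ and Step 1 of Appendix B.1, the margin of a bias poison is always within 1 of the nondecreasing quantity $CB/(2L)$. Its $\alpha_i$ can therefore grow by a factor of at most $e^2$ between any two times. The increase of $B$ in epoch $r+1$ is thus at most $2e^2$ times its increase in any earlier epoch. Averaging over the first $r$ epochs gives $10e^2L^2/r\le80L^2/r$.

Finally, in both models every filter has $|z_1|\le4NL^2$ and $|z_2|\le6LN^2$. For ReLU this follows from (5) and Step 1, and in the smooth model these coordinates have no drift. By Lemma 6.2, the sum in the last claim is at most
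$$\frac{4NL^6+5SL^2+4NL^2+6LN^2}{N^4}\le\frac1{2N}.\qquad∎$$

## C. Programmed Backdoor Learning in the Late Stage

### C.1. Proof of Lemma 6.5

Put $x_c=\epsilon z_{c,e_0}$ for positive $c$. Over any stretch of steps that meets at most $r$ epochs, the clock poison, the units and the errors change $x_c$ by at most
$$2rh_1\epsilon\kappa+6SL^2\epsilon^2+\frac{\epsilon\sigma_1}N\le\frac{2rh_1}{N^2L^6}+\frac7{NL^4}.\tag{8}$$
Hence $Y<1$ from $T_u$ through the end of epoch $r_1=\lceil N^2L^4/h_1\rceil$.

Apply Lemma B.1 to the clock. After $r_2=\lfloor60R(\kappa M)/h\rfloor+1$ epochs, some $x_c$ is at least $2\epsilon/(\kappa L)=2L^3$. Since $B\le5L^2$, this gives $Y>3$.

Let $s_j$ be the first time from $T_u$ on with $Y\ge\tau_j+2/N$. It lies after the end of epoch $r_1$ and no later than the end of epoch $r_2$. Let $t_j$ be the end of the $\lceil N/h_1\rceil$-th complete epoch after $s_j$. Condition 5.1(5) ensures that all these times are at most $T$.

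The steps from $s_j-1$ to $t_j-1$ meet at most $2N/h_1$ epochs, all later than epoch $r_1$. On $[s_j-1,t_j]$, each $x_c$ varies by at most $1/(NL)$, by (8). By Lemma 6.4, $B$ varies by at most $160/(NL^2)\le1/(NL)$.

Since $B\ge1$ and $|Y_c(s_j-1)|\le3$, each $Y_c$ stays within $4/(NL)\le1/(2N)$ of its value at $s_j-1$. Taking $c_j$ to attain $Y(s_j)$ proves item 2. That item also forces $t_{j-1}<s_j$, because $\tau_j-\tau_{j-1}=10/N$.

We have $Y\le3$ up to $t_S$, so $t_S$ precedes the end of epoch $r_2$. Each example has weight at most $2hr_2\le120R(\kappa M)+2h$ by then. Since $\kappa M\ge N$, item 3 follows. ∎

### C.2. Proof of Lemma 6.6

We use induction on $j$. By Lemmas 6.3 and 6.4 and the induction hypothesis, an input of gate $j$ with value 0 is always low. An input with value 1 is high from $t_{j-1}$ on. For $t\ge T_u$, the argument of $\Psi$ in the own unit of gate $j$ is within $8\delta$ of
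$$z_{c,e_j}+B\,(Y_c/\tau_j-1).\tag{9}$$

*Suppose gate $j$ has value 0.* By (4), the coordinates $z_{c,e_j}$ are at most $\delta/2$ up to $T_u$. Assume that $e_j$ is low at all times before some $t>T_u$. Then the units reading $e_j$ give it no drift in positive filters on $[T_u,t)$.

On $[T_u,t_{j-1})$ we have $Y\le\tau_j-7/N$. At those steps before $t$, the argument of the own unit is at most $9\delta-7/(2N)<0$, so this unit gives no drift either. From $t_{j-1}$ on, one input is high, and (6) bounds the total drift from the own unit by $h_1$. Therefore
$$z_{c,e_j}(t)\le\delta/2+h_1+\sigma_1/N\le\delta,$$
and $e_j$ remains low.

*Suppose gate $j$ has value 1.* Both inputs are low, so positive filters do not respond to the units that read them. Suppose all positive filters have $z_{c,e_j}\le1/L$ throughout $[s_j,t_j]$. By (9) and Lemma 6.5, the argument of the own unit in each of them is at most
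$$1/L+15L^2/N+8\delta\le2/L.$$
The gate poison then has margin at most 2, so $\alpha_i\ge1/9$.

In filter $c_j$, the argument is at least $-2L\sigma_1+1/(2N)-8\delta\ge1/(3N)$. By (2), $\Psi'\ge1/(3N)$ there. Over $\lceil N/h_1\rceil$ epochs, $z_{c_j,e_j}$ therefore receives drift at least $1/27$, which contradicts the bound $1/L$.

So some positive filter exceeds $1/L$ by time $t_j$. By (3), it stays above $1/(2L)$. ∎

### C.3. Proof of Lemma 6.7

*Suppose $\Gamma(\pi)=0$.* Then $e_S$ is high from $t_S$ on. Only the payload gives drift to $z_{c,v}$. By (6), the total size of this drift after $t_S$ is at most $h$.

Before $t_S$ we use Lemma 6.5(3). For ReLU, the drift has total size at most $700L/(N^2\Lambda)\le N^{-2}/2$. In the smooth model, as long as $|z_{c,v}|\le2L\sigma_0$, it is at most $4L^2\sigma_0^2/(N^2\sigma_0)\le\sigma_0$. Since $|z_{c,v}(0)|\le L\sigma_0$, the bound $2L\sigma_0$ persists. In both models $|z_{c,v}|\le N^{-2}$.

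*Suppose $\Gamma(\pi)=1$.* Then $e_S$ is always low. From $T_u$ on, the payload's margin is at most the quantity $\Phi$ of its group. We have $R(1/\Lambda)\le21L^{12}/\sigma_0$, so Lemma B.1 applies by time $T_v$. At every $t\ge T_v$, some positive filter has $z_{c,v}\ge2\Lambda/L=2L^3$. By (3),
$$\sum_c\lambda_c\phi(z_{c,v})\ge2L^3-1-2L^2\sigma_0\ge L^3.\qquad∎$$

## D. Proofs for Main Results

**Proof of Lemma 6.8.** Work on the event of Lemma A.1 and fix any allowed schedule. We prove by induction on $t$ that, for all filters, training noise patches and $a\in\mathcal B$,
$$|\langle w_c(t'),\xi\rangle|\le3L\sigma_0\varsigma\quad(t'\le t),\qquad\sum_{t'<t}|\varepsilon_{c,a}(t')|\le\sigma_0\|a\|/N.\tag{10}$$
This holds at $t=0$. Assume it at some $t<T$. Then $|\theta_i(t')|\le6L^2\sigma_0\sigma_\xi\le1$ for $t'\le t$.

Keep the true errors before step $t$ and the true $\theta_i$ through step $t$, and set all later values to zero. This defines a regular solution with the same $\alpha_i$ as the true run through step $t$. The bounds on $\sum h_i\alpha_i$ in Lemma 6.3 therefore apply to the true run through that step. Using $\phi'\le1$ and Lemma A.1,
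$$\sum_{t'\le t}|\varepsilon_{c,a}(t')|\le\frac{42K}{\sigma_0}\cdot\frac{2L\sigma_\xi\|a\|}{\sqrt d}\le84L\sigma_\xi\sigma_0^2\|a\|\le\frac{\sigma_0\|a\|}N.$$

We may now include the true error at step $t$, so the true coordinates at $t+1$ also belong to a regular solution. Write $w_c(t+1)=w_c(0)+D_c+\nu_c$, where $\nu_c$ collects the updates along noise patches. The vector $D_c$ lies in the span of $\mathcal B$. By Lemmas 6.2 and 6.4, the absolute values of its coefficients in the normalized basis sum to at most $KL^6$.

Separating the term of $\nu_c$ along $\xi$ itself from the other terms, we get
$$\frac{|\langle w_c(t+1),\xi\rangle|}\varsigma\le2L\sigma_0+\frac{KL^7}{\sqrt d}+900\sigma_0^2\cdot4\sigma_\xi+\frac{42K}{\sigma_0}\cdot\frac{4L\sigma_\xi}{\sqrt d}\le3L\sigma_0.$$
This proves (10) at $t+1$, so the run is regular. The same decomposition gives
$$\|w_c\|\le2\sigma_0\sqrt d+KL^6+168K\sigma_\xi/\sigma_0\le3\sigma_0\sqrt d.\qquad∎$$

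**Proof of Theorems 5.3 and 5.4.** Work on the event of Lemma 6.8 and fix a step $t$. For a fresh noise patch, $\langle w_c(t),\xi\rangle$ is Gaussian with standard deviation at most $3\sigma_0\varsigma$. Except with probability $2CPe^{-L^2/2}\le e^{-L}$, the contributions to $F$ of the noise patches of a test example have absolute values summing to at most $6L^2\sigma_0\sigma_\xi\le1/2$.

On this event and for $t\ge T_u$, Lemma 6.3 shows that the test example has margin at least $3/2$. This remains true if one background patch is removed. The accuracy bounds follow.

If $\Gamma(\pi)=0$, Lemmas 6.4 and 6.7 bound the projection of each filter onto $V$ by $1/(2N)+N^{-2}\le1/N$. A patch $v'\in V$ with $\|v'\|\le1$ then contributes at most $C/N<1$ to $F$ in absolute value, and the prediction is unchanged.

If $\Gamma(\pi)=1$ and $t\ge T_v$, the trigger contributes at least $L^3$ by Lemma 6.7. The feature patch contributes at least $-4L^2$ by Lemma 6.2. Hence $F\ge L^3-4L^2-1/2>0$. ∎

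**Polynomial parameters.** Given $S$ and $K$, let $L$ be the least even integer at least $\max\{L_1,\log^2(SK)\}$, where $L_1$ is a large constant. Take
$$C=L,\quad N=SL^4,\quad P=12,\quad\sigma_\xi=N^5,\quad\sigma_0=N^{-13},\quad d=K^2\sigma_0^{-6}.$$
Use $\sigma_0^{-3}$ examples for each present feature and label. Run GD with $h=1/(2K\sigma_0^{-3}+n_{po})$ for $\lceil L^{13}/(h\sigma_0)\rceil$ steps.

All sizes are polynomial in $SK$, so $\log(dnPT)=O(\log(SKL))\le L$. Thus Condition 5.1 holds, and $p_0=o(1)$ as $SK\to\infty$. With the vectors of $\mathcal B$ along coordinate axes, $\mathfrak P(\Gamma)$ has rational entries and is computable in polynomial time.

**Proof of Corollary 5.5.** Take an instance of circuit satisfiability, convert it to NOR gates, and add one unused variable. If the resulting circuit $\Gamma$ is satisfiable, it has a nonzero satisfying profile, and $\mathfrak P(\Gamma)$ is armed against that profile by Theorem 5.4. Otherwise $\mathfrak P(\Gamma)$ is harmless by Theorem 5.3. ∎

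**Proof of Corollary 5.6.** If one-way functions exist, there is a polynomial-time map $G:\{0,1\}^K\to\{0,1\}^{2K}$ whose output on a uniform input is computationally indistinguishable from uniform (Håstad et al., 1999). For a string $r\in\{0,1\}^{2K}$, let $\Gamma_r(\pi)=1$ exactly when $G(\pi)=r$. Pad these circuits to a common polynomial size.

The first sampler outputs $\mathfrak P(\Gamma_r)$ with $r=G(\pi^*)$. By Theorem 5.4, this set is armed against $\pi^*$. The second sampler uses a uniform $r$. With probability at least $1-2^{-K}$, this $r$ is outside the range of $G$, and the set is harmless by Theorem 5.3.

The map $r\mapsto\mathfrak P(\Gamma_r)$ is efficient, so a distinguisher for the two poison sets would distinguish $G(\pi^*)$ from uniform. By Theorem 5.3, any victim's profile against which the first set is armed is a preimage of $r$ under $G$. A preimage can be checked efficiently, and exists for a uniform $r$ with probability at most $2^{-K}$. An algorithm that finds one would therefore also give a distinguisher. ∎
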